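\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\logit}{logit}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tU}{\widetilde U}

\begin{document}
\title[Convex Estimation of Instrumental Quantile Models]
{Randomized Gaussian Transforms and Convex Estimation of Instrumental Quantile Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a linear programming relaxation of the nonparametric instrumental
quantile model. It maximizes the likelihood that would be correct under
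exogeneity, over randomized monotone transforms that satisfy the instrument
restriction. Under support and regularity conditions, its only solution is the
structural distribution in two settings. In the first, the regressors are an
arbitrary noisy function of an unknown index, in which continuous instruments
offset an additive error with an unknown log-concave density. No completeness
condition is needed, and log-concavity cannot be dropped. In the second, the
instrument is continuous and the first stage is generic within a Lipschitz
class. For compactly supported Lipschitz densities bounded away from zero, we
obtain an estimator from one linear program with $O(n^{5/4})$ variables. With a
sufficiently rich dictionary of instrument functions it is consistent in the
second setting. In the first it attains, up to a logarithm, the minimax rate of
conditional density estimation with exogenous regressors, provided the
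dictionary approximates the score of the index well enough.
\end{abstract}

\maketitle
\noindent{\small\textsc{Keywords:} Nonseparable models, instrumental variables,
quantile regression, maximum likelihood, convex relaxation, log-concavity,
minimax rates.}

\section{Introduction}

Many economic questions concern the effect of a variable that agents choose on
the whole distribution of an outcome. Schooling and wages, prices and demand,
and inputs and output are examples. The standard framework for such questions is
the instrumental quantile model of \citet{CH2005},
\begin{equation}\label{eq:model}
Y=q(X,U),\qquad U\mid Z\sim \mathrm{Uniform}(0,1),
\end{equation}
where $q$ is increasing in the rank $U$, the regressors $X$ may depend on $U$,
and $Z$ is a vector of instruments. The objects of interest are the structural
quantile function $q$ and the corresponding cumulative distribution function
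(CDF) and density.

Three obstacles limit the nonparametric use of this model. First, its moment
conditions are nonlinear in $q$, and the available estimators minimize
nonconvex criteria \citep{CIN2007,HL2007,CP2012,GS2012}. Second, completeness of
the linearized problem bears only on local identification, and even that
requires further restrictions \citep{CCLN2014}. Third, the inverse problem is
ill-posed, and rates of convergence can be logarithmic.

One response is to take $q$ linear in a few endogenous regressors and to use grid
search, mixed integer programming or fixed point iterations
\citep{CH2006,CL2018,KW2021}. For a binary regressor there is a closed form
\citep{W2019}. Another response is to assume a first stage that can be inverted
for its error, and to condition on that error \citep{IN2009}. This avoids the
inverse problem, but it excludes discrete regressors and first stages with
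multidimensional heterogeneity.

Our point of departure is the Gaussian transform (GT) regression of
\citet{SS2020}. They observe that with exogenous regressors the likelihood is
concave once the model is parameterized by the transform that takes the outcome
to a Gaussian error, and they leave endogenous regressors as an open problem. We
keep their likelihood, although it is misspecified under endogeneity, and impose
\eqref{eq:model} as a constraint. The constraint is not convex. We therefore
allow the transform to be drawn at random, which makes both the objective and
the constraint linear. Randomization enlarges the feasible set a great deal. The
finding of this paper is that, for large classes of first stages, the true
nonrandom transform is nevertheless the unique maximizer. We then call the
program \emph{exact}.

There are four results. All of them maintain a common support condition and mild
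regularity (Assumption \ref{as:basic}).

First, the program is exact when $X=\delta(m(Z)+\gamma\varepsilon,\eta)$. Here
$\varepsilon$ is an increasing function of $U$ with a log-concave density,
$\eta$ is independent noise of any dimension, and the law of $m(Z)$ is smooth in
the direction $\gamma$. The program uses no knowledge of $\delta$, $m$, $\gamma$
or the two error distributions. The function $\delta$ is unrestricted, so $X$
may be discrete, censored, or of higher dimension than $Z$. This is a global
identification result without completeness, and it covers designs in which
\eqref{eq:model} alone has a continuum of solutions. It is also sharp: for every
positive smooth density that is not log-concave, the program fails for some
first stage of this form.

Second, the program is exact for a generic first stage, with no index structure.
If $Z$ has no atoms, exactness holds on a dense $G_\delta$ subset of a class of
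bounded Lipschitz first stage densities. On that set \eqref{eq:model} is also
globally identified.

Third, for $k$ continuous regressors, under compact support and Lipschitz
conditions, we construct an estimator from a single linear program with
$O(n^{5/4})$ variables. We prove an oracle inequality for it that does not
assume exactness. In the index case, if the instrument functions approximate the
score of $m(Z)$ well enough, the structural density is estimated in $L^2$ at
rate $n^{-1/(k+3)}\log n$. Up to the logarithm, this rate cannot be improved
even when $X$ is known to be exogenous. Under these conditions all three
obstacles disappear together.

Fourth, when $\varepsilon$ is Gaussian, the GT is linear in a finite dictionary
and the instrument functions span the score, no randomization is needed. Adding
linear orthogonality constraints to GT regression then gives, under rank and
moment conditions, a root-$n$ asymptotically normal estimator.

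As far as we know, no convex program was previously known to recover a
nonparametric instrumental quantile model with continuous endogenous regressors
and a first stage that cannot be inverted. The gains have a price. Model
\eqref{eq:model} leaves the first stage free, whereas our fast rate restricts
it, and the generic result comes with consistency but no rate.

Section \ref{sec:model} defines the program and gives two conditions for
exactness, and Section \ref{sec:first} verifies them. Section \ref{sec:est}
treats nonparametric estimation, Section \ref{sec:lin} treats GTs in linear
form, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Randomized Gaussian Transforms}\label{sec:model}

\subsection{The model and the program}

Let $X$ and $Z$ be random vectors, which may have components in common. We write
$F_0(\cdot,x)$ for the CDF with quantile function $q(x,\cdot)$, so that
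$U=F_0(Y,X)$. The structural GT is
\[
e=g_0(Y,X)\equiv\Phi^{-1}(F_0(Y,X)),\qquad e\mid Z\sim N(0,1).
\]

\begin{assumption}\label{as:basic}
(i) Model \eqref{eq:model} holds. Each $F_0(\cdot,x)$ has a density
$f_0(\cdot,x)$ that is positive on an open interval and zero elsewhere, and
$E|\log f_0(Y,X)|<\infty$.
(ii) Given $X=x$, the rank $U$ has a density $p(u\mid x)$ that is positive and
locally absolutely continuous in $u\in(0,1)$.
\end{assumption}

Part (ii) says that every rank can occur at every value of the regressors. We
measure endogeneity by the score
\[
s(u,x)\equiv\partial_u\log p(u\mid x),
\]
which vanishes exactly when $U$ and $X$ are independent.

Let $\omega$ be uniform on $(0,1)$ and independent of $(Y,X,Z)$. A
\emph{randomized structure} is a measurable function $f(y,x,\omega)$ that is a
probability density in $y$ for each $(x,\omega)$. We identify it with its CDF
$F(y,x,\omega)$, and its GT is $g=\Phi^{-1}(F)$. Our program is
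\begin{equation}\label{eq:P}
\max_F\ \mathcal L(F)\equiv E[\log f(Y,X,\omega)]
\quad\text{subject to}\quad F(Y,X,\omega)\mid Z\sim\mathrm{Uniform}(0,1).
\end{equation}
The objective equals $E[\log\phi(g)+\log\partial_y g]$, the criterion of
\citet{SS2020}, and the constraint is $g\mid Z\sim N(0,1)$. The constraint is
imposed only after averaging over $\omega$. If a coin toss selects one of two
randomized structures, the objective and the conditional probabilities in the
constraint are both averaged. Hence \eqref{eq:P} is a linear program in the
distribution of the transform. It depends only on the law of $(Y,X,Z)$.

We say that \eqref{eq:P} is \emph{exact} if, for every feasible $F$, the value
$\mathcal L(F)$ exists in $[-\infty,\infty)$ and
$\mathcal L(F)\le\mathcal L(F_0)$, with equality only if
$F(\cdot,X,\omega)=F_0(\cdot,X)$ almost surely.

\subsection{Characterization}

A \emph{link} is a CDF $H$ with density $\exp(-\rho)$ on an open interval $I$,
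where $\rho$ is finite and convex on $I$. For $c\in(0,1]$, a measurable function
$\Psi(u,z)$ with $E|\Psi(U,Z)|<\infty$ is a \emph{$c$-admissible multiplier} if,
for some link,
\begin{equation}\label{eq:adm}
t\mapsto(1-c)\rho(t)-\Psi(H(t),z)\quad\text{is convex on $I$ for every $z$.}
\end{equation}
In particular $\Psi(u,z)=\mu(z)H^{-1}(u)$ is $1$-admissible for every link and
every integrable $\mu$, however large $\mu$ may be. The \emph{residual} of a
multiplier is
\[
r_\Psi(U,X)\equiv s(U,X)-E[\partial_u\Psi(U,Z)\mid U,X].
\]
We consider two alternative conditions on the first stage.

\begin{assumption}\label{as:mult}
For some $c\in(0,1]$ there is a $c$-admissible multiplier with $r_\Psi=0$.
\end{assumption}

\begin{assumption}\label{as:comp}
If $E[h(U,X)^2]<\infty$ and $E[h(U,X)\mid Z]=0$, then $h(U,X)$ is almost surely
a function of $U$ alone.
\end{assumption}

Assumption \ref{as:mult} says that the response of $X$ to a change in the rank
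can be reproduced by tilting the distribution of the instruments. Assumption
\ref{as:comp} is completeness for the pair $(U,X)$, apart from the functions of
$U$, for which completeness must fail. Both conditions concern only the law of
$(U,X,Z)$, and neither restricts $q$.

\begin{thm}\label{thm:exact}
Suppose that Assumption \ref{as:basic} holds, together with Assumption
\ref{as:mult} or Assumption \ref{as:comp}. Then \eqref{eq:P} is exact. Under
Assumption \ref{as:comp}, moreover, $F_0$ is the only feasible structure that
does not depend on $\omega$.
\end{thm}

The link in Assumption \ref{as:mult} does not appear in \eqref{eq:P}. A convex
combination of transforms depends on the scale on which it is formed, but a
random mixture does not. For this reason one program serves all log-concave
links.

\subsection{Discussion}

For a feasible, nonrandom and strictly increasing $F$, a change of variables
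shows that $\mathcal L(F)$ is a constant minus the mutual information between
$F(Y,X)$ and $X$, when these quantities are finite. Theorem \ref{thm:exact} thus
gives conditions under which the truth is the least endogenous structure
compatible with the instruments.

For an example, let $e,Z,\eta_1,\eta_2$ be independent standard normal
variables, and let $Y=e$ and $X_j=Z+e+\eta_j$. For every $\theta$, the transform
\[
g_\theta(Y,X)=\frac{Y+\theta(X_1-X_2)}{\sqrt{1+2\theta^2}}
\]
is standard normal and independent of $Z$. The solutions of \eqref{eq:model}
therefore form a continuum, and the average of $g_\theta$ and $g_{-\theta}$ is
not a solution when $\theta\neq0$. The likelihood of $g_\theta$ is a constant
minus $\frac12\log(1+2\theta^2)$, and it selects the truth.

Assumption \ref{as:mult} resembles the source and smallness conditions used for
nonlinear inverse problems \citep{EKN1989,HL2007}. With the Gaussian link, and
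apart from integrability, it asks for a function $\mu(e,z)$ such that
\begin{equation}\label{eq:strong}
\partial_e\log p(\Phi(e)\mid X)=E[\mu(e,Z)\mid e,X],\qquad
\partial_e\mu\le 1-c.
\end{equation}
Only the slope of $\mu$ in $e$ is restricted, and only from above. Discrete
instruments are allowed. If $X$ and $Z$ take finitely many values and the matrix
$[\Pr(Z=z\mid e,X=x)]_{x,z}$ has full row rank for each $e$, the equation in
\eqref{eq:strong} can be solved and only the slope bound remains to be checked.

The proof of Theorem \ref{thm:exact} uses the decomposition of relative entropy
along a monotone transport that underlies \citet{T1996}, \citet{M1997} and
\citet{C2002}. Replacing an unknown function by a distribution over graphs is a
familiar device in variational problems \citep{I2003,PCBC2010}, and linear
programs over ranks appear in exogenous quantile regression \citep{CCG2016}. The
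contribution here is the exactness of such a relaxation under an instrumental
variable constraint.

\section{First Stages for Which the Program Is Exact}\label{sec:first}

\subsection{Index first stages}

\begin{assumption}\label{as:index}
The regressors satisfy
\begin{equation}\label{eq:index}
X=\delta(m(Z)+\gamma\varepsilon,\eta),\qquad \varepsilon=H^{-1}(U),
\end{equation}
where $H$ is a CDF with a density, $U$, $Z$ and $\eta$ are mutually independent,
$\delta$ and $m$ are measurable, and $\gamma$ is a vector of the same dimension
as $m(Z)$. There is an integrable $\mu(Z)$ such that
\begin{equation}\label{eq:score}
E[\gamma'\nabla\varphi(m(Z))]=E[\mu(Z)\varphi(m(Z))]
\end{equation}
for all smooth $\varphi$ with compact support.
\end{assumption}

If $m(Z)$ has a positive smooth density $f_m$ with integrable gradient, then
\eqref{eq:score} holds with $\mu(Z)=-\gamma'\nabla\log f_m(m(Z))$. We call $\mu$
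the score of the index. Exogenous regressors, including discrete ones, can be
placed in coordinates of $m(Z)$ where $\gamma$ is zero.

Model \eqref{eq:index} contains every first stage $X=\delta(m(Z)+W)$ in which
$(e,W)$ is jointly normal and independent of $Z$. Ordered, censored and
multinomial probit models are of this kind. It also allows random coefficients
on the index and errors that are not normal. The index can have an economic
origin. A price-taking firm chooses all of its inputs as functions of the sum of
its log output price and its log Hicks-neutral productivity, given its input
prices.

\begin{thm}\label{thm:index}
(i) If Assumptions \ref{as:basic} and \ref{as:index} hold and $H$ has a
log-concave density, then Assumption \ref{as:mult} holds with
$\Psi(u,z)=\mu(z)H^{-1}(u)$, and \eqref{eq:P} is exact. In particular, two such
models with the same law of $(Y,X,Z)$ have the same $F_0(\cdot,x)$ for almost
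every $x$.

(ii) Let $H$ have a positive, twice continuously differentiable density on $\R$
that has finite entropy and is not log-concave. Then there is a model satisfying
Assumptions \ref{as:basic} and \ref{as:index} with this $H$ for which
\eqref{eq:P} is not exact.
\end{thm}

Part (i) puts no bound on the degree of endogeneity or on the weakness of the
instruments, and it has no order condition. When $X$ has more components than
$m(Z)$, the identifying power comes from the restriction that the rank reaches
$X$ only through an index that the instruments also move. Indices in which an
observable offsets an error are used by \citet{Mat2008} and \citet{BH2018} to
identify invertible systems of simultaneous equations. Here the system need not
be invertible, and the index is never estimated.

\begin{rem}
Local variation in the instruments is enough. Suppose that, on some open set, $Z$
has a positive $C^1$ density $f_Z$ and $m$ is $C^2$ with a Jacobian of full row
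rank. Reweight the population by a smooth function $w(Z)\geq 0$ with compact
support in that set. This preserves \eqref{eq:model} and \eqref{eq:index}, and
integration by parts gives \eqref{eq:score} with
$\mu=-\operatorname{div}\{wf_Z(\nabla m)^{+}\gamma\}/(wf_Z)$. Assumption
\ref{as:basic} must then hold in the reweighted population.
\end{rem}

\subsection{Generic first stages}

Fix $B>1$, an integer $k\ge1$ and the law $P_Z$ of $Z$. Let $\mathcal P_B$ be
the set of conditional densities $\pi(x\mid u,z)$ of $X\in[0,1]^k$ given $(U,Z)$
such that $B^{-1}\le\pi\le B$ and
\[
|\pi(x\mid u,z)-\pi(x'\mid u',z)|\le B\{\|x-x'\|+|\logit u-\logit u'|\}.
\]
We give $\mathcal P_B$ the metric of $L^2(dx\,du\,dP_Z)$. The quantile function
of a link is Lipschitz in $\logit u$; see \eqref{eq:tau}. Hence, for large $B$,
the class contains any log-concave index first stage in which the density of $X$
given the index is Lipschitz and bounded above and away from zero.

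\begin{thm}\label{thm:generic}
If $P_Z$ has no atoms, then $\mathcal P_B$ is a complete metric space in which
the first stages satisfying Assumption \ref{as:comp} form a dense $G_\delta$
set. For each of them, and every $q$ satisfying Assumption \ref{as:basic}(i),
program \eqref{eq:P} is exact and \eqref{eq:model} is globally identified.
\end{thm}

Genericity of completeness for linear operators is studied by \citet{A2017} and
\citet{CCLN2014}. The same idea reaches a nonlinear problem here because
$E[g(Y,X)\mid Z]=0$ is linear in the transform, as in the transformation models
of \citet{FF2010}. Genericity is a topological notion, and familiar designs such
as the example of Section \ref{sec:model} lie outside the generic set. Theorems
\ref{thm:index} and \ref{thm:generic} are therefore complementary.

\section{Estimation}\label{sec:est}

\subsection{A linear programming estimator}

Let $\Pn$ denote the sample average, let $V_1,\dots,V_L$ be known functions of
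the instruments, and let $\|\cdot\|$ be the norm of $L^2([0,1]^{1+k})$.

\begin{assumption}\label{as:reg}
For a known $B>1$:
(i) $(Y,X)\in[0,1]^{1+k}$ with $k\ge1$, and on this cube $f_0$ is $B$-Lipschitz
with $B^{-1}\le f_0\le B$;
(ii) the first stage belongs to $\mathcal P_B$;
(iii) the $n$ observations are independent and identically distributed,
$L\le n$, and $E\exp(|V_l(Z)|/B)\le2$ for each $l$.
\end{assumption}

Part (ii) confines this section to regressors that are continuously distributed
given $(U,Z)$. Set
\[
J=\lfloor n^{1/(k+3)}\rfloor,\qquad y_j=j/J,\qquad
\mathcal U_n=\{0,J^{-2},2J^{-2},\dots,1\},\qquad \epsilon_n=J^{-2}\log n,
\]
and divide $[0,1]^k$ into $J^k$ equal cubes. Let $\mathcal F_n$ be the set of
functions $F(y,x)$ with the following properties. On each cube, $F$ does not
depend on $x$ and is a continuous CDF on $[0,1]$. It takes values in
$\mathcal U_n$ at the points $y_j$. It is linear on each $(y_{j-1},y_j]$, with
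slope $f\in[1/(2B),2B]$. Let $\widehat\Pi$ solve
\begin{equation}\label{eq:LP}
\begin{aligned}
\max_\Pi\quad&\int\Pn[\log f(Y,X)]\,d\Pi(F)\\
\text{subject to}\quad
&\Big|\int\Pn\big[V_l(Z)(1\{F(Y,X)\le u\}-u)\big]\,d\Pi(F)\Big|\le\epsilon_n,
\quad l\le L,\ u\in\mathcal U_n,
\end{aligned}
\end{equation}
over probability distributions $\Pi$ on $\mathcal F_n$. If \eqref{eq:LP} is
infeasible, let $\widehat\Pi$ be the point mass at $F(y,x)=y$. The estimator of
the structural density is
\[
\widehat f(y,x)=\int f(y,x)\,d\widehat\Pi(F).
\]
It is always a positive density, so the implied quantile curves never cross.

Although $\mathcal F_n$ is exponentially large, \eqref{eq:LP} has a compact
form. For each cube, form the directed graph with nodes $(j,u)$, where
$0\le j\le J$ and $u\in\mathcal U_n$. Draw an arc from $(j-1,u)$ to $(j,u')$
when $J(u'-u)\in[1/(2B),2B]$. On that cube, an element of $\mathcal F_n$ is a
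path from $(0,0)$ to $(J,1)$. The contribution of an observation to
\eqref{eq:LP} depends only on the arc that the path uses in the bin of that
observation. The arc probabilities of distributions over paths are exactly the
unit flows. Hence \eqref{eq:LP} is a network flow problem with linear side
constraints. It has $O(J^{k+4})=O(n^{5/4})$ variables, and $\widehat f$ is a
linear function of the optimal flow.

\subsection{Rates of convergence}

For a multiplier of the form
\begin{equation}\label{eq:sieve}
\Psi(u,z)=\sum_{l=1}^LV_l(z)\Psi_l(u),\qquad
|\Psi_l(u)-\Psi_l(u')|\le\beta_l|\logit u-\logit u'|,
\end{equation}
define its size and its error by
\[
\beta(\Psi)=\sum_{l=1}^L\beta_l,\qquad
a(\Psi)^2=E\big[\{U(1-U)r_\Psi(U,X)\}^2\big].
\]

\begin{thm}\label{thm:rate}
Let Assumptions \ref{as:basic} and \ref{as:reg} hold, and let $c\in(0,1]$. There
are constants $C$ and $n_0$, depending only on $(B,k,c)$, such that for
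$n\ge n_0$ and every $c$-admissible multiplier of the form \eqref{eq:sieve},
\[
E\|\widehat f-f_0\|^2\le
C\Big[\{1+\beta(\Psi)\}^2\,n^{-2/(k+3)}\log^2n+a(\Psi)^2\Big].
\]
\end{thm}

The estimator uses neither the multiplier nor its link, so it does as well as
the best choice of both. The theorem also bounds the cost of a departure from
Assumption \ref{as:mult}. Because $f_0\ge B^{-1}$, the same bound holds, with a
different constant, for the integrated squared errors of the implied CDF and
quantile function.

\begin{cor}\label{cor:rate}
Let Assumptions \ref{as:basic} and \ref{as:reg} hold.

(i) Suppose that Assumption \ref{as:index} holds with a log-concave density, and
that there are coefficients $\theta_l$, which may depend on $n$, with
\[
\sum_l|\theta_l|=O(1),\qquad
E\Big[\Big\{\mu(Z)-\sum_l\theta_lV_l(Z)\Big\}^2\Big]=O(n^{-2/(k+3)}).
\]
Then $E\|\widehat f-f_0\|^2=O(n^{-2/(k+3)}\log^2n)$.

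(ii) Over the submodel in which $X$ is uniform and independent of $(U,Z)$, every
estimator has maximal risk at least a positive constant times $n^{-2/(k+3)}$.

(iii) If Assumption \ref{as:comp} holds, $V_1,V_2,\dots$ span a dense subspace
of $L^2(P_Z)$, and $L\to\infty$, then $E\|\widehat f-f_0\|^2\to0$.
\end{cor}

The approximation condition in (i) does not require a parametric model for $m$
or for the law of $Z$. For scalar $Z$ it holds whenever $\mu$ has bounded
variation and the dictionary consists of a constant and the indicators
$1\{Z\le z_l\}$ on a grid whose cells have probability $O(J^{-2})$.

\subsection{Relation to other methods}

The estimators of \citet{HL2007}, \citet{CP2012} and \citet{GS2012} make no
index assumption. They require identification from \eqref{eq:model}, they are
defined by nonconvex problems, and their rates depend on the singular values of
a conditional expectation operator. No singular value appears in Corollary
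\ref{cor:rate}(i). This does not conflict with lower bounds for ill-posed
problems, because the model is smaller. The instrument constraints serve only to
cancel the endogeneity score, and the curvature is supplied by the likelihood.

Control variable methods \citep{IN2009,DF2015,Tor2015} allow more general
dependence between the errors than \eqref{eq:index}, but they need a first stage
that is strictly monotone in its error. Distribution regression with instruments
has also been developed under normality or copula restrictions on a
scalar first stage error \citep{Wied2022,CFHW2024}. Program \eqref{eq:LP} fits
no first stage and specifies no copula. These approaches and ours are not
nested.

\section{Gaussian Transforms in Linear Form}\label{sec:lin}

We now return to the finite dictionaries of \citet{SS2020}. Let $T=T(X,Y)$ be a
vector of known functions that are continuously differentiable in $y$, let
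$\dot T=\partial_yT$, and let $V=V(Z)$ be a fixed vector of instrument
functions. Define
\begin{equation}\label{eq:lin}
\widehat b=\arg\max_b\ \Pn\Big[-\tfrac12(b'T)^2+\log(b'\dot T)\Big]
\quad\text{subject to}\quad\Pn[VT']\,b=0,
\end{equation}
where $b'\dot T$ must be positive at each observation. This is a concave program
with linear constraints. It is the infinite penalty limit of distributional
anchor regression \citep{KSB2022} with a probit link, a method proposed for
prediction under distribution shift. The next result gives it a structural
interpretation.

\begin{assumption}\label{as:lin}
The observations are independent and identically distributed, and $g_0=b_0'T$.
The vectors $T$ and $V$ have finite fourth moments, $\|\dot T\|/(b_0'\dot T)$ is
bounded, $E[TT']$ is nonsingular, and $A\equiv E[VT']$ has full row rank.
\end{assumption}

Write $\Gamma=E[TT'+\dot T\dot T'/(b_0'\dot T)^2]$ and
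\[
\xi(b,\lambda)=\begin{pmatrix}\dot T/(b'\dot T)-TT'b+TV'\lambda\\ VT'b\end{pmatrix},
\qquad
\Omega=\begin{pmatrix}-\Gamma&A'\\A&0\end{pmatrix}.
\]

\begin{thm}\label{thm:lin}
Let Assumptions \ref{as:basic} and \ref{as:lin} hold. Suppose that either
(a) Assumption \ref{as:index} holds with $H=\Phi$ and $\mu$ in the linear span of
$V$, or (b) $Ab=0$ implies that $b'T$ is a function of $U$ alone. Then
$E[\xi(b_0,\lambda_0)]=0$ for a unique $\lambda_0$. With probability approaching
one, \eqref{eq:lin} has a unique solution, and $n^{1/2}(\widehat b-b_0)$ is
asymptotically normal with mean zero. Its asymptotic variance is the upper left
block of $\Omega^{-1}E[\xi(b_0,\lambda_0)\xi(b_0,\lambda_0)']\Omega^{-1}$.
\end{thm}

For example, if $Z$ is centered Gaussian and $m$ is linear, the score $\mu$ can
be taken linear. Case (a) then uses only the constraints $\Pn[Z\,b'T]=0$ of
linear instrumental variable regression, however large the dictionary $T$ is.

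\section{Conclusion}\label{sec:conc}

The Gaussian transform likelihood remains informative when the regressors are
endogenous. Maximized subject to the instrument restriction, it recovers the
structural distribution for log-concave index first stages and for generic ones.
It does so even after the restriction has been made linear by randomization. In
the index case the resulting estimator is, under our regularity and
approximation conditions, as accurate in rate as an estimator with exogenous
regressors, up to a logarithm. We have not derived a limit distribution for
\eqref{eq:LP}, or rates that exploit smoothness beyond the Lipschitz class. Both
are natural next steps.

\appendix

\section{Proofs of Theorems \ref{thm:exact}--\ref{thm:generic}}

\subsection{Notation and a likelihood inequality}

Fix a link $H$ and put $\varepsilon=H^{-1}(U)$ and
$\tau(u)=\exp\{-\rho(H^{-1}(u))\}$. Since $\tau'=-\rho'\circ H^{-1}$, the
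function $\tau$ is positive and concave. Therefore
\begin{equation}\label{eq:tau}
\frac{\tau(v)}{\tau(u)}\ge\min\Big\{\frac vu,\frac{1-v}{1-u}\Big\},
\qquad K_H\equiv\sup_u\frac{u(1-u)}{\tau(u)}<\infty .
\end{equation}
The constant $K_H$ is a Lipschitz constant of $H^{-1}$ in $\logit u$.

Derivatives of convex functions are right derivatives. On a compact interval,
the derivative of a convex function is bounded by a multiple of the integral of
its absolute value over a larger interval. Hence, for an admissible multiplier,
$\partial_u\Psi(U,Z)$ is integrable on each event $\{u_0\le U\le u_1\}$ with
$0<u_0<u_1<1$, and $r_\Psi$ is well defined.

Let $F$ be a randomized structure such that $\tU\equiv F(Y,X,\omega)\in(0,1)$
almost surely. By monotonicity and the positivity of $p$, for almost every
$(x,\omega)$ the function
\[
G(t)=H^{-1}\big(F(q(x,H(t)),x,\omega)\big)
\]
maps $I$ into $I$. It is a composition of nondecreasing, locally absolutely
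continuous functions, so it has both properties. Suppressing $(x,\omega)$, set
\[
d(t)=G(t)-t,\qquad D=\rho(G)-\rho-\rho'd,\qquad \Delta=(G'-1-\log G')+D .
\]
Both terms of $\Delta$ are nonnegative. By the chain rule, at $y=q(x,H(t))$,
\begin{equation}\label{eq:ratio}
\log(f_0/f)=\rho(G)-\rho-\log G'=\Delta-d'+\rho'd .
\end{equation}
Inside expectations, these functions are evaluated at $(\varepsilon,X,\omega)$.

\begin{lem}\label{lem:key}
Let Assumption \ref{as:basic} hold and let $\Psi$ be $c$-admissible with link
$H$. Suppose that $G$, $\rho(G)$, $\Psi(\tU,Z)$ and
$R\equiv d\,\tau(U)\,r_\Psi(U,X)$ are integrable. Then $E\log(f_0/f)$ exists in
$(-\infty,\infty]$, and
\[
E\log(f_0/f)\ge c\,E[\Delta]+E[\Psi(\tU,Z)-\Psi(U,Z)]+E[R].
\]
\end{lem}

\begin{proof}
Let $\psi(t,z)=\rho(t)-\Psi(H(t),z)$. By \eqref{eq:adm}, $\psi-c\rho$ is convex
in $t$, and so
\begin{equation}\label{eq:tangent}
d(t)\,\partial_t\psi(t,z)\le\psi(G(t),z)-\psi(t,z)-cD(t).
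\end{equation}
Fix $(x,\omega)$ outside a null set, and write $E_t$ for expectation over $Z$
given $\varepsilon=t$ and $X=x$. The density of $\varepsilon$ given $X=x$ is
$w(t)=p(H(t)\mid x)\exp\{-\rho(t)\}$. It satisfies
\[
-w'/w=\rho'-\tau s=E_t[\partial_t\psi(t,Z)]-\tau r_\Psi .
\]
Integrating by parts on $[t_0,t_1]\subset I$ and using \eqref{eq:tangent} gives
\begin{equation}\label{eq:ibp}
\int_{t_0}^{t_1}(d'+cD)\,w\le\big[d(t)w(t)\big]_{t_0}^{t_1}
+\int_{t_0}^{t_1}\big\{E_t[\psi(G,Z)-\psi(t,Z)]-R\big\}\,w .
\end{equation}

We next dispose of the boundary term. A log-concave law has finite mean and
entropy, so $\varepsilon$ and $\rho(\varepsilon)$ are integrable. If the right
endpoint of $I$ is infinite, the integrable function $d(t)w(t)$ tends to zero
along some sequence $t\to\infty$. If the endpoint is a finite $\bar t$, then
$d(t)w(t)\le(\bar t-t)w(t)$, and the right side has lower limit zero at $\bar t$
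because $w$ is integrable. The left endpoint is symmetric. There are thus
intervals $[t_0,t_1]$ increasing to $I$ along which the boundary term has
nonpositive upper limit.

Since $d'+cD\ge-1$, Fatou's lemma applies on the left of \eqref{eq:ibp}, and
dominated convergence applies on the right. Averaging over $(x,\omega)$ gives
\[
E[G'-1+cD]\le E[\rho(G)-\rho(\varepsilon)]-E[\Psi(\tU,Z)-\Psi(U,Z)]-E[R].
\]
In particular $G'$ is integrable. By \eqref{eq:ratio},
\[
\log(f_0/f)=(G'-1-\log G')-(G'-1)+\rho(G)-\rho(\varepsilon).
\]
Taking expectations and using $c\le1$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

Let $F$ be feasible. Then $(\tU,Z)$ has the same law as $(U,Z)$.

\subsubsection*{Under Assumption \ref{as:mult}}
The conditions of Lemma \ref{lem:key} hold with $R=0$, and
$E[\Psi(\tU,Z)-\Psi(U,Z)]=0$. Hence
$\mathcal L(F_0)-\mathcal L(F)\ge cE[\Delta]\ge0$.

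If $\mathcal L(F)=\mathcal L(F_0)$, then $G'=1$ and $D=0$ almost everywhere on
$I$, for almost every $(x,\omega)$. Thus $d$ does not depend on $t$. Suppose
that $I=\R$ and $d\ne0$. Then $D=0$ makes $\rho$ affine between $t$ and $t+d$
for almost every $t$, and hence affine on $\R$, which is impossible for a
density. Suppose instead that $I$ has a finite endpoint. Then $G(I)\subset I$
forces $d$ to have the same weak sign for all $(x,\omega)$, while feasibility
gives $E[d]=0$. In both cases $d=0$. Thus $F=F_0$ on the range of $q(x,\cdot)$,
and then everywhere by monotonicity.

\subsubsection*{Under Assumption \ref{as:comp}}
Take $H=\Phi$, so that $\varepsilon=e$. The variable $E[G\mid e,X]$ is square
integrable and has mean zero given $Z$. It therefore equals $\kappa(e)$ for some
function $\kappa$. By Tonelli's theorem and the positivity of $p$, we may take
$\kappa$ nondecreasing and locally absolutely continuous, with
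$\kappa'(e)=E[G'\mid e,X]$. Stein's identity and $E[G^2]=1$ give
\[
E[G']=E[e\,\kappa(e)]=E[eG]=1-\tfrac12E[(G-e)^2].
\]
By \eqref{eq:ratio} and $\log G'\le G'-1$,
\[
\mathcal L(F)-\mathcal L(F_0)=E[\log G']\le-\tfrac12E[(G-e)^2],
\]
which proves exactness. If $F$ does not depend on $\omega$, then $G=\kappa(e)$
is standard normal with $\kappa$ nondecreasing, so $G=e$. \qed

\subsection{Proof of Theorem \ref{thm:index}}

\subsubsection*{Part (i)}
Let $\zeta$ be smooth with compact support in $I$. For smooth $\varphi$ with
compact support, \eqref{eq:score} gives
\[
\int\zeta'(t)E[\varphi(m(Z)+\gamma t)]\,dt
=-\int\zeta(t)E[\mu(Z)\varphi(m(Z)+\gamma t)]\,dt .
\]
Each side integrates $\varphi$ against a finite signed measure, so the identity
extends to bounded Borel $\varphi$. Take
$\varphi(v)=\Pr(\delta(v,\eta)\in S)$ for a Borel set $S$. The law of $X$ given
$U=u$ is $p(u\mid x)P_X(dx)$, so
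\[
\int_S\int\big\{\zeta'(t)+\zeta(t)E[\mu(Z)\mid\varepsilon=t,X=x]\big\}\,
p(H(t)\mid x)\,dt\,P_X(dx)=0 .
\]
Let $S$ vary, and let $\zeta$ range over a countable dense family. We obtain
\begin{equation}\label{eq:rep}
\tau(U)s(U,X)=E[\mu(Z)\mid U,X].
\end{equation}
The multiplier $\Psi=\mu H^{-1}$ is $1$-admissible and
$\partial_u\Psi=\mu/\tau$, so $r_\Psi=0$. Theorem \ref{thm:exact} gives
exactness. Identification follows because \eqref{eq:P} depends only on the law
of the observables.

\subsubsection*{Part (ii)}
Write the density as $\exp(-\rho)$. Let $Y=\varepsilon$, $X=Z+\varepsilon$ and
$Z\sim N(0,\sigma^2)$. Assumptions \ref{as:basic} and \ref{as:index} hold, with
$\mu(z)=z/\sigma^2$. Choose a smooth $\zeta\not\equiv0$ with compact support in
$\{\rho''<0\}$. Choose a smooth $\chi$ with compact support that equals one near
the support of $\zeta$. As $\sigma\to0$,
\[
M_\sigma\equiv
E\big[\zeta(X)^2\{\chi'(\varepsilon)^2+\rho''(\varepsilon)\chi(\varepsilon)^2\}\big]
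\longrightarrow E[\zeta(\varepsilon)^2\rho''(\varepsilon)]<0 .
\]
Fix $\sigma$ with $M_\sigma<0$, and put
$\kappa(t,z)=\exp\{-\rho(t)\}\zeta(t+z)\chi(t)$.

For small $\theta$, both $H\mp\theta\kappa(\cdot,z)$ are CDFs with positive
densities, for every $z$. Define $G^\pm(t,z)$ by
\[
H(G^\pm)\mp\theta\kappa(G^\pm,z)=H(t).
\]
By the implicit function theorem,
$G^\pm(y,x-y)=y\pm\theta\zeta(x)\chi(y)+o(\theta)$ in the $C^1$ norm, and
$G^\pm(y,x-y)=y$ outside a compact set. Hence $F^\pm(y,x)=H(G^\pm(y,x-y))$ are
CDFs in $y$ with positive densities.

Given $Z=z$, the variable $G^\pm(\varepsilon,z)$ has CDF
$H\mp\theta\kappa(\cdot,z)$. Choosing the sign by a fair coin therefore gives a
feasible randomized structure $F$. Identity \eqref{eq:ratio} does not use
convexity of $\rho$. The density $w$ of $\varepsilon$ given $X=x$ satisfies
$w'/w=-\rho'(t)+\mu(x-t)$, so integration by parts gives
\[
\mathcal L(F_0)-\mathcal L(F)=E[\Delta]+E[\mu(Z)d].
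\]
The last term is zero, because feasibility gives $E[d\mid Z]=0$. A Taylor
expansion gives $E[\Delta]=\theta^2M_\sigma/2+o(\theta^2)$, which is negative
for small $\theta\neq0$. \qed

\subsection{Proof of Theorem \ref{thm:generic}}

A sequence in $\mathcal P_B$ that converges in $L^2$ has a subsequence that
converges in $L^2(dx\,du)$ for almost every $z$. By equicontinuity the
convergence is locally uniform for these $z$, and the bounds pass to the limit.
Thus $\mathcal P_B$ is closed in $L^2$, and hence complete.

Let $\mathcal H$ be the space of $h\in L^2(du\,dx)$ with $\int h(u,x)\,dx=0$ for
almost every $u$. Let $(h_i)$ be its orthonormal basis of products of cosines.
Let $K_\pi h$ be the function $z\mapsto\iint h\,\pi(x\mid u,z)\,dx\,du$, minus
its mean under $P_Z$. Every square integrable function of $(u,x)$ is the sum of
an element of $\mathcal H$ and a function of $u$. Hence Assumption \ref{as:comp}
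holds if and only if $K_\pi$ is injective on $\mathcal H$.

The set where injectivity fails is the union, over positive integers $i$ and $j$,
of
\[
\{\pi:\ K_\pi h=0\text{ for some }h\in\mathcal H\text{ with }\|h\|\le1,\
\langle h,h_i\rangle\ge1/j\}.
\]
Each of these sets is closed, because the unit ball of $\mathcal H$ is weakly
compact and $\pi\mapsto K_\pi$ is continuous in operator norm. The set where
injectivity holds is therefore a $G_\delta$.

To show that it is dense, take $\pi\in\mathcal P_B$ and a small $\theta>0$.
Replace $\pi$ by $(1-\theta)\pi+\theta$, which leaves slack in all the bounds.
Then average over $z$ within the cells of a fine finite partition. The result
$\pi_1$ is close to $\pi$ and keeps the slack. Since $P_Z$ has no atoms, there
are bounded orthonormal functions $v_i(z)$ that are orthogonal to the indicators
of the cells. For sufficiently small $\theta_i>0$, the density
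\[
\pi_2=\pi_1+\sum_i\theta_ih_i(u,x)v_i(z)
\]
belongs to $\mathcal P_B$ and is close to $\pi_1$. It satisfies
$\langle K_{\pi_2}h,v_i\rangle=\theta_i\langle h,h_i\rangle$ for all $i$, so
$K_{\pi_2}$ is injective.

Every first stage in $\mathcal P_B$ satisfies Assumption \ref{as:basic}(ii).
Theorem \ref{thm:exact} now completes the proof. \qed

\section{Proofs of Theorem \ref{thm:rate} and Corollary \ref{cor:rate}}

\subsection{Proof of Theorem \ref{thm:rate}}

Constants $C$ depend only on $(B,k,c)$, and $n$ is large. We write $P$ for
expectation over one observation, $\beta=\beta(\Psi)$, $a=a(\Psi)$ and $V_0=1$.
For $F\in\mathcal F_n$ we write $\tU=F(Y,X)$.

The law of $(Y,X,Z)$ has density $f_0(y,x)\pi(x\mid F_0(y,x),z)\in[B^{-2},B^2]$
with respect to $dy\,dx\,dP_Z$. The functions
$\pi_l(u,x)\equiv E[V_l(Z)\pi(x\mid u,Z)]$ are bounded by $C$ and are
$C$-Lipschitz in $(\logit u,x)$.

If two CDFs on $[0,1]$ have densities $f_1,f_2\in[1/(2B),2B]$, then
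\begin{equation}\label{eq:hardy}
|\logit F_1-\logit F_2|\le C\frac{|F_1-F_2|}{y(1-y)},\qquad
\int_0^1\Big\{\frac{F_1-F_2}{y(1-y)}\Big\}^2dy\le C\int_0^1(f_1-f_2)^2dy .
\end{equation}
The first bound holds because $u(1-u)\ge y(1-y)/C$ for $u$ between $F_1(y)$ and
$F_2(y)$. The second is Hardy's inequality, applied at each endpoint. By the
discrete Hardy inequality, it remains true when the left integral is replaced by
$J^{-1}$ times the sum over $y_1,\dots,y_{J-1}$.

\medskip
\noindent\emph{Step 1. Population curvature.}
We show that every $F\in\mathcal F_n$ satisfies
\begin{equation}\label{eq:curv}
C^{-1}\|f-f_0\|^2\le
P\log(f_0/f)-P[\Psi(\tU,Z)-\Psi(U,Z)]+Ca\|f-f_0\|.
\end{equation}
The ratios $\tU/U$ and $(1-\tU)/(1-U)$ are at least $1/(2B^2)$. Thus
\eqref{eq:tau} gives
\begin{equation}\label{eq:dtau}
|d|\,\tau(U)=\tau(U)\Big|\int_U^{\tU}\frac{dv}{\tau(v)}\Big|\le 2B^2|\tU-U| .
\end{equation}
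By the Cauchy--Schwarz inequality and \eqref{eq:hardy},
$P|R|\le Ca\|f-f_0\|$. The pair $(\tU,Z)$ has a bounded density with respect to
the law of $(U,Z)$, so the other conditions of Lemma \ref{lem:key} hold.

For fixed $x$, \eqref{eq:ratio} shows that $\{\Delta-\log(f_0/f)\}\exp(-\rho)$
is the derivative of $d\exp(-\rho)$. By \eqref{eq:dtau}, this last function
tends to zero at both ends of $I$. Hence
\[
\int_I\Delta\exp(-\rho)\,dt=\int_0^1 f_0\log(f_0/f)\,dy
\ge\int_0^1(\sqrt f-\sqrt{f_0})^2dy\ge\frac1{8B}\int_0^1(f-f_0)^2dy .
\]
Since $\Delta\ge0$ and the density of $(U,X)$ is at least $B^{-1}$, we get
$P\Delta\ge\|f-f_0\|^2/(8B^2)$. Lemma \ref{lem:key} now gives \eqref{eq:curv}.

\medskip
\noindent\emph{Step 2. A feasible approximation.}
Let $\bar F$ and $\bar f$ be the averages of $F_0$ and $f_0$ over $x$ within
each cube. Round $\bar F(y_j,x)$ to the nearest point of $\mathcal U_n$ and
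interpolate linearly. Call the result $F^\circ$, and put $U^\circ=F^\circ(Y,X)$.
The Lipschitz condition on $f_0$ gives
\begin{equation}\label{eq:approx}
\begin{gathered}
|f^\circ-f_0|\le CJ^{-1},\qquad |F^\circ-F_0|\le CJ^{-1}y(1-y),\\
|F^\circ-\bar F|\le C\min\{J^{-2},J^{-1}y(1-y)\}.
\end{gathered}
\end{equation}
In particular $F^\circ\in\mathcal F_n$.

Fix $u\in(0,1)$ and a cube $S$ with center $x_S$. Let $y^*$ solve
$F^\circ(y^*,x)=u$ on $S$, and put $\nu(x)=F_0(y^*,x)-u$. Then
\[
P\big[V_l\,(1\{U^\circ\le u\}-1\{U\le u\})\,1\{X\in S\}\big]
=\int_S\int_u^{u+\nu(x)}\pi_l(v,x)\,dv\,dx .
\]
By \eqref{eq:hardy} and \eqref{eq:approx}, $|\nu|\le CJ^{-1}$ and the integrand
is within $CJ^{-1}$ of $\pi_l(u,x_S)$. The average of $\nu$ over $S$ is
$(\bar F-F^\circ)(y^*,x_S)=O(J^{-2})$. Summing over cubes and using
\eqref{eq:model}, we obtain
\begin{equation}\label{eq:popfeas}
\big|P[V_l\,(1\{U^\circ\le u\}-u)]\big|\le CJ^{-2}\le\epsilon_n/2 .
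\end{equation}

Let $\mathcal E$ be the event that the point mass at $F^\circ$ is feasible in
\eqref{eq:LP}. Since $k\ge1$, we have $n\epsilon_n^2\ge\log^2n$. Bernstein's
inequality and a union bound give
\[
\Pr(\mathcal E^c)\le2L(J^2+1)\exp(-C^{-1}\log^2n)\le 1/n .
\]

We also claim that
\begin{equation}\label{eq:poplik}
P\log(f_0/f^\circ)\le CJ^{-2}\log n .
\end{equation}
Put $\varpi(y,x)=\pi_0(F_0(y,x),x)$. By \eqref{eq:hardy}, $\varpi$ is
$C$-Lipschitz in $x$. Moreover $|\partial_y\varpi|\le C/\{y(1-y)\}$. From
$\log v\le v-1$ and \eqref{eq:approx},
\[
P\log(f_0/f^\circ)\le
\iint(f_0-\bar f)\varpi+\iint(\bar f-f^\circ)\varpi+CJ^{-2}.
\]
The first integral is $O(J^{-2})$, because $f_0-\bar f$ is $O(J^{-1})$ and has
mean zero over each cube. The second equals
$-\iint(\bar F-F^\circ)\,\partial_y\varpi$, which is $O(J^{-2}\log n)$ by
\eqref{eq:approx}. This proves \eqref{eq:poplik}.

\medskip
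\noindent\emph{Step 3. Discretization of the multiplier.}
Let $N=J^2$ and $u_i=i/N$. Define $\Psi_l^\circ=\Psi_l(u_i)$ on $(u_{i-1},u_i]$
for $i<N$, and $\Psi_l^\circ=\Psi_l(u_{N-1})$ on $(u_{N-1},1]$. Adding a
constant to $\Psi_l$ changes nothing in \eqref{eq:curv}, so we may assume that
$\int_0^1\Psi_l^\circ=0$. Then $\Psi_l^\circ$ is a linear combination of the
functions $1\{\cdot\le u_i\}-u_i$, with coefficients whose absolute values sum
to at most $C\beta_l\log n$. Also
$\int_0^1|\Psi_l-\Psi_l^\circ|\le C\beta_lJ^{-2}\log n$.

With $\Psi^\circ=\sum_lV_l\Psi_l^\circ$, it follows that every
$F\in\mathcal F_n$ satisfies
\begin{equation}\label{eq:disc}
\big|P[\Psi(\tU,Z)-\Psi(U,Z)]-P\Psi^\circ(\tU,Z)\big|\le C\beta J^{-2}\log n .
\end{equation}
On $\mathcal E$, the constraints of \eqref{eq:LP} and \eqref{eq:popfeas} give
\begin{equation}\label{eq:small}
\Big|\int\Pn\Psi^\circ(\tU,Z)\,d\widehat\Pi\Big|
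+|\Pn\Psi^\circ(U^\circ,Z)|+|P\Psi^\circ(U^\circ,Z)|\le C\beta\epsilon_n\log n .
\end{equation}

\medskip
\noindent\emph{Step 4. Sampling error.}
For $0\le l\le L$, a cube $S$ and a bin $j$, let
\[
W_{lSj}=\sup_{y_{j-1}<y\le y_j}
\big|(\Pn-P)[V_l\,1\{X\in S,\ y_{j-1}<Y\le y\}]\big| .
\]
Symmetrize, condition on the data, order the observations by $Y$, and apply
Doob's inequality to the partial sums. This gives
\[
E[W_{lSj}^2]\le16\,n^{-1}P[V_l^2\,1\{X\in S,\ y_{j-1}<Y\le y_j\}]
\le CJ^{-2k-4}.
\]
Put $v_1=v_J=\log n$, and $v_j=1/\min\{j-1,J-j\}$ for $1<j<J$. The variables
\[
\chi_l=\Big(J^{k+1}\sum_{S,j}W_{lSj}^2\Big)^{1/2},\qquad
\Xi_l=\sum_{S,j}v_jW_{lSj}
\]
then satisfy $E[\chi_l^2]\le CJ^{-2}$ and $E[\Xi_l]\le CJ^{-2}\log n$.

For $F\in\mathcal F_n$, the function $\log(f^\circ/f)$ is constant on each cell
$(y_{j-1},y_j]\times S$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:emp1}
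|(\Pn-P)\log(f^\circ/f)|\le C\chi_0\|f-f^\circ\| .
\end{equation}

Next let $M_l=\Psi_l^\circ(F)-\Psi_l^\circ(F^\circ)$. On each cell this is a
left-continuous step function of $y$, with total variation at most
$C\beta_lv_j$. Write it as its value at $y_j$ plus a combination of indicators
$1\{Y\le y\}$. Then
\[
|(\Pn-P)[V_lM_l]|\le\sum_{S,j}W_{lSj}\{|M_l(y_j,x_S)|+C\beta_lv_j\}.
\]
We have $M_l(y_J,x_S)=0$. For $1\le j<J$, the values $F(y_j,x_S)$ and
$F^\circ(y_j,x_S)$ are interior points of $\mathcal U_n$, at which
$\Psi_l^\circ=\Psi_l$. The discrete form of \eqref{eq:hardy} therefore gives
\[
J^{-k-1}\sum_{S,j}M_l(y_j,x_S)^2\le C\beta_l^2\|f-f^\circ\|^2 .
\]
Consequently, for all $F\in\mathcal F_n$ simultaneously,
\begin{equation}\label{eq:emp2}
\big|(\Pn-P)[\Psi^\circ(\tU,Z)-\Psi^\circ(U^\circ,Z)]\big|
\le C\sum_{l=1}^L\beta_l\{\chi_l\|f-f^\circ\|+\Xi_l\}.
\end{equation}

\medskip
\noindent\emph{Step 5. Conclusion.}
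Let
\[
\mathcal R^2=\int\|f-f_0\|^2\,d\widehat\Pi,\qquad
\chi=\chi_0+\sum_{l=1}^L\beta_l\chi_l,\qquad
\Xi=\sum_{l=1}^L\beta_l\Xi_l .
\]
On $\mathcal E$, optimality of $\widehat\Pi$ gives
$\int\Pn\log(f^\circ/f)\,d\widehat\Pi\le0$. Integrate \eqref{eq:curv} with
respect to $\widehat\Pi$. Bound the likelihood term by \eqref{eq:poplik} and
\eqref{eq:emp1}. Bound the multiplier term by \eqref{eq:disc}, \eqref{eq:small}
and \eqref{eq:emp2}. On $\mathcal E$ this yields
\[
\mathcal R^2\le
C\big\{(1+\beta)\epsilon_n\log n+\Xi+(\chi+a)(\mathcal R+J^{-1})\big\},
\]
and hence
\[
\mathcal R^2\le C\{(1+\beta)\epsilon_n\log n+\Xi+\chi^2+a^2\}.
\]
By Step 4 and Minkowski's inequality, $E[\chi^2]\le C(1+\beta)^2J^{-2}$ and
$E[\Xi]\le C\beta J^{-2}\log n$. On $\mathcal E^c$ we have
$\mathcal R^2\le4B^2$. Finally, $\|\widehat f-f_0\|\le\mathcal R$ by Jensen's
inequality, and $J^{-2}\le4n^{-2/(k+3)}$. \qed

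\subsection{Proof of Corollary \ref{cor:rate}}

\subsubsection*{Part (i)}
Take $\Psi(u,z)=\sum_l\theta_lV_l(z)H^{-1}(u)$, which is $1$-admissible. By
\eqref{eq:tau} and \eqref{eq:rep},
\[
\beta(\Psi)\le K_H\sum_l|\theta_l|,\qquad
a(\Psi)^2\le K_H^2\,E\Big[\Big\{\mu(Z)-\sum_l\theta_lV_l(Z)\Big\}^2\Big].
\]
Now apply Theorem \ref{thm:rate}.

\subsubsection*{Part (ii)}
This is the standard lower bound for conditional densities. Let
$\zeta\not\equiv0$ be smooth and supported in $(0,1)^{1+k}$, with zero integral
in its first argument. Let $\zeta_i$ be its rescaled copies on the $J^{k+1}$
cells. For small $\theta>0$, the densities
$1+\theta J^{-1}\sum_i\pm\zeta_i$ satisfy Assumption \ref{as:reg}(i). Changing
one sign changes the density by a squared distance of order $\theta^2J^{-k-3}$.
The Kullback--Leibler divergence between the two sample laws is at most
$Cn\theta^2J^{-k-3}\le C\theta^2$. Assouad's lemma \citep[Chapter 2]{Tsy2009}
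gives a lower bound of order $J^{k+1}J^{-k-3}=J^{-2}$.

\subsubsection*{Part (iii)}
The variable $U(1-U)s(U,X)$ is bounded. It has mean zero given $U$, because
$\int\pi_0(u,x)\,dx=1$ for all $u$. By Assumption \ref{as:comp}, it is therefore
orthogonal to the null space of $h\mapsto E[h(U,X)\mid Z]$. Hence it lies in the
closure of the range of the adjoint, $\mu\mapsto E[\mu(Z)\mid U,X]$.

It follows that $a(\Psi)$ can be made arbitrarily small with
$\Psi(u,z)=\mu(z)\logit u$, where $\mu$ is a finite linear combination of the
$V_l$. This multiplier is $1$-admissible for the logistic link, and its size
does not depend on $n$. Theorem \ref{thm:rate} gives
$\limsup_n E\|\widehat f-f_0\|^2\le Ca(\Psi)^2$, with $C$ independent of $\Psi$.
\qed

\section{Proof of Theorem \ref{thm:lin}}

Regard $T$ as a function of $(e,X)$. Its derivative
$\partial_eT=\dot T/(b_0'\dot T)$ is bounded. Put $\sigma=E[\partial_eT-eT]$.

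In case (a), integrate by parts against the density of $e$ given $X$ and use
\eqref{eq:rep}. This gives $\sigma=-E[T\mu(Z)]$, which lies in the range of
$A'$. In case (b), Stein's identity gives $b'\sigma=0$ whenever $Ab=0$, with the
same conclusion. Since $A$ has full row rank, $\sigma=-A'\lambda_0$ for a unique
$\lambda_0$. Also $Ab_0=E[Ve]=0$. Hence $E[\xi(\vartheta_0)]=0$, where
$\vartheta=(b',\lambda')'$.

For $b$ near $b_0$, the ratio $b'\dot T/(b_0'\dot T)$ is uniformly close to one.
Thus $\xi$ is continuously differentiable near $\vartheta_0$, its derivative has
an integrable envelope, and the expected derivative at $\vartheta_0$ is
$\Omega$. This matrix is nonsingular, because $\Gamma$ is positive definite and
$A$ has full row rank.

By the uniform law of large numbers, with probability approaching one the map
$\vartheta\mapsto\vartheta-\Omega^{-1}\Pn\xi(\vartheta)$ sends a small closed
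ball around $\vartheta_0$ into itself and has Lipschitz constant at most $1/2$
there. Its fixed point satisfies $\Pn\xi(\widehat\vartheta)=0$ and
\[
\|\widehat\vartheta-\vartheta_0\|\le2\|\Omega^{-1}\Pn\xi(\vartheta_0)\|
=O_p(n^{-1/2}).
\]
A first-order expansion gives
\[
\widehat\vartheta-\vartheta_0=-\Omega^{-1}\Pn\xi(\vartheta_0)+o_p(n^{-1/2}),
\]
and the central limit theorem gives the stated limit.

Finally, $\Pn\xi(\widehat\vartheta)=0$ are the Lagrange conditions for
\eqref{eq:lin}. With probability approaching one, $\Pn[TT']$ is nonsingular and
the objective is strictly concave. The first block of $\widehat\vartheta$ is
then the unique global maximizer. \qed

\end{document}
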